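# The optimal rate of distance-monotone splitting for total variation regularization of manifold-valued data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider algorithms for $\ell^2$-TV denoising of manifold-valued images which work in rounds. In each round, any number of subproblems with at most $k$ unknown points are solved exactly. Each subproblem must have a unique minimizer, and its objective must be a nondecreasing function of distances. This covers geodesic averages, intrinsic means and proximal mappings of blocks of $k$ pixels, but not extrapolation. We construct one Cartan–Hadamard metric on $\mathbb R^3$, with curvature in $[-1,0]$, such that for all $k$ and $N$ there are a regularization parameter $\alpha$ and a signal of $k+3$ pixels on which $N$ rounds leave an error of at least $c\,\alpha k^{-6}N^{-1/2}$. With suitable step sizes, the parallel proximal point algorithm of Weinmann, Demaret and Storath has root mean square error at most $C\alpha N^{-1/2}$. Hence, for each fixed $k$, its worst-case order is optimal in this class. No such obstruction exists for $k+2$ pixels or on Cartan–Hadamard surfaces.

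## 1. Introduction

Images whose pixels lie in a curved space arise, for instance, in diffusion tensor imaging. A standard way to denoise such an image $f=(f_i)_{i\in V}$ on a pixel grid $V$ is to minimize the $\ell^2$-TV functional
$$
J(u)=\frac12\sum_{i\in V}d^2(u_i,f_i)+\alpha\sum_{i\sim j}d(u_i,u_j). \tag{1.1}
$$
The second sum runs over pairs of horizontal and vertical neighbors. In a Hadamard space, $J$ has a unique minimizer $u^*$.

Weinmann, Demaret and Storath [16] split $J$ into terms involving one or two pixels, whose proximal mappings are geodesic averages. Their parallel algorithm combines these averages by intrinsic means, and its fast variant approximates the means by further geodesic averages. They prove convergence in locally compact Hadamard spaces, without a rate.

It is natural to try to speed up these schemes by tuning the steps, reweighting the means, reusing old iterates, or solving larger blocks exactly. We show that none of this improves the worst-case order of convergence as long as the block size is bounded.

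### 1.1. Rates and lower bounds in nonpositive curvature

The analysis in [16] builds on Bačák's cyclic proximal point algorithm [1]. For strongly convex sums, Ohta and Pálfia [14, Proposition 5.7 and Lemma 5.8] obtain distance $O(N^{-1/2})$ to the minimizer. Sturm [15] obtained this order for random inductive means. For Euclidean data, primal-dual methods with extrapolation reach distance $O(N^{-1})$ for (1.1); see [6].

Lower bounds in negative curvature were proved by Hamilton and Moitra [12] and by Criscitiello and Boumal [9]. Tight bounds for Lipschitz objectives on hyperbolic space appear in [8, 17]. These results concern an unknown objective accessed through a first-order oracle. They do not apply to the explicit functional (1.1) or to exact solvers for subproblems.

Closer to our approach is work on convex hulls. Lubiw, Maftuleac and Owen [13] show that reaching a point of a convex hull by geodesic averages may require using a data point repeatedly. Goodwin, Lewis, López-Acedo and Nicolae [10] characterize the weighted means of a finite set as the points which cannot be moved closer to all its members. Our notion of a taut configuration extends this property to several points.

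### 1.2. A lower bound for exact subproblem solvers

We bound the set of all points which can be reached in $N$ rounds. The algorithm may know the manifold and the minimizer, and it may solve arbitrarily many subproblems per round. In particular, an exact intrinsic mean costs a single round, so the difficulty of computing means plays no role.

For signals with $n\ge4$ pixels we find a sharp threshold. Subproblems with $n-2$ unknowns give the exact minimizer in two rounds. Subproblems with $n-3$ unknowns give the worst-case order $N^{-1/2}$, which plain geodesic averaging already attains.

### 1.3. Organization of the article

Section 2 defines the class of algorithms and states the results. Section 3 constructs the obstruction in a polyhedral Hadamard space, and Section 4 transfers it to a smooth manifold. Section 5 treats the algorithms of [16] and the minimality of the example.

## 2. Distance-monotone splitting

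### 2.1. Subproblems and reachable points

Let $H$ be a Hadamard space and $S\subset H$ a nonempty finite set. A *$k$-point subproblem over $S$* is a problem
$$
\Phi\Big(\big(d(z_i,z_j)\big)_{i<j},\ \big(d(z_i,a)\big)_{i\le k,\,a\in S}\Big)\to\min,\qquad z\in H^k, \tag{2.1}
$$
which has exactly one solution, where the real function $\Phi$ is nondecreasing in each argument. No convexity or continuity is required. Problems with fewer unknowns are included by adding terms $d(z_i,a)$.

Let $R_k^0(f)$ be the set of values of $f$. Let $R_k^{N+1}(f)$ consist of all components of solutions of $k$-point subproblems over finite subsets of $R_k^N(f)$. These sets increase with $N$.

For $k=1$, one round includes geodesic averages and intrinsic means of any number of points with any weights. For general $k$, it includes the proximal mapping of any $\ell^p$-TV$^q$ or Huber functional on $k$ pixels. It also includes minimizing (1.1) over $k$ pixels while the others are fixed.

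The definition does not cover the reflections and extrapolations used in [2, 3]. Steps which couple all pixels, as in [11], require $k=|V|$.

### 2.2. Main results

**Theorem 1.** *There is a smooth complete Riemannian metric on $M=\mathbb R^3$ with sectional curvature in $[-1,0]$ which has the following property. For all $k,N\ge1$ there are $\alpha>0$ and a signal $f\in M^{k+3}$ such that the minimizer $u^*$ of (1.1) satisfies*
$$
d(z,u_i^*)\ \ge\ \frac{\alpha}{2\cdot10^5\,(k+1)^6\sqrt N}
$$
*for every $z\in R_k^N(f)$ and every pixel $i$.*

Both $\alpha$ and $f$ depend on $k$ and $N$. By rescaling the metric one can prescribe $\alpha$, but then the manifold and its lower curvature bound depend on $k$ and $N$.

To compare with upper bounds, let
$$
e_k(N)=\sup_{H,V,f,\alpha}\ \ \inf_{u\in R_k^N(f)^V}\ \frac1\alpha\Big(\frac1{|V|}\sum_{i\in V}d^2(u_i,u_i^*)\Big)^{1/2}.
$$

**Theorem 2.** *For $k\ge1$ and $N\ge4$,*
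$$
\frac1{2\cdot10^5\,(k+1)^6\sqrt N}\ \le\ e_k(N)\ \le\ \frac{305}{\sqrt N}.
$$
*The parallel proximal point algorithm of [16] and its fast variant achieve the upper bound with the steps $\lambda_r=10/(r+1)$.*

The upper bound follows the standard argument of [1, 14, 16]. We include it to obtain a constant independent of the data and of the image size.

**Proposition 3.**

*(i) For a signal with $3\le n\le k+2$ pixels in a Hadamard space, all values of $u^*$ lie in $R_k^2(f)$.*

*(ii) For any image in a Cartan–Hadamard surface, all values of $u^*$ lie in $R_1^1(f)$.*

### 2.3. Taut configurations

Let $T\subset H$ be compact and $z\in H^k$. A *shortening* of $z$ over $T$ consists of a nonempty index set $I$ and points $z_i'$, $i\in I$, such that
$$
\begin{aligned}
d(z_i',a)&<d(z_i,a) &&\text{for } i\in I,\ a\in T\cup\{z_j:j\notin I\},\\
d(z_i',z_j')&\le d(z_i,z_j) &&\text{for } i,j\in I.
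\end{aligned} \tag{2.2}
$$
We call $z$ *taut over $T$* if it has no shortening.

To *contract* finitely many points by the fraction $\eta$ means to move each of them this fraction of the way to a fixed one among them. In a Hadamard space, this multiplies their mutual distances by at most $1-\eta$. We also use that an ultralimit of pointed Hadamard spaces, along a nonprincipal ultrafilter $\omega$, is a Hadamard space [5, II.3.10].

**Lemma 4.**

*(i) The solution of a subproblem over $S$ is taut over $S$.*

*(ii) If $z$ is taut over $T$, then its components lie in every closed convex set $C\supset T$.*

*(iii) Let $H_\omega$ be the ultralimit of pointed Hadamard spaces $H_\Lambda$, $\Lambda\in\mathbb N$. Let $z^\Lambda\in H_\Lambda^k$ be taut over a finite set $S_\Lambda$, with all these points at uniformly bounded distance from the base points. Let $T\subset H_\omega$ be a compact set containing the limit of every sequence $a_\Lambda\in S_\Lambda$. Then the limit $z$ of $z^\Lambda$ is taut over $T$.*

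*Proof.* (i) A shortening gives a different configuration in which no argument of $\Phi$ is larger. This contradicts uniqueness.

(ii) Project the components outside $C$ onto $C$. The projection $\pi$ is nonexpansive and satisfies $d^2(z_i,a)\ge d^2(z_i,\pi z_i)+d^2(\pi z_i,a)$ for $a\in C$. So it gives a shortening unless all components lie in $C$.

(iii) Suppose that $z$ has a shortening. By compactness, the strict inequalities in (2.2) survive a small contraction of the $z_i'$. We may therefore assume that each pair $i,j\in I$ satisfies either $z_i'=z_j'$ or $d(z_i',z_j')<d(z_i,z_j)$.

Represent the $z_i'$ by sequences, using the same sequence for equal points. Then the inequalities (2.2) between components hold in $H_\Lambda$ for $\omega$-almost all $\Lambda$. The same is true for the inequalities with $a\in S_\Lambda$, since a sequence of violating points would have a violating limit in $T$. Thus some $z^\Lambda$ has a shortening, a contradiction. ∎

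## 3. A lower bound in a polyhedral Hadamard space

We first describe the idea informally. The space is a thin, slowly narrowing wedge with $k+1$ flat fins attached alternately to its two walls. The minimizer zigzags between the walls, and the tension in the zigzag draws it towards the narrow end. A configuration of $k$ points misses one of the fins. It is then too weak to advance by more than a tiny amount beyond the points already known.

Slow progress in a narrow wedge is familiar from alternating projections. Testing a stressed framework against a motion which changes all distances in one direction is an idea from rigidity theory; see, e.g., [7].

### 3.1. The space and the signal

Put $m=k+1\ge2$ and fix
$$
0<\theta\le\frac1{200\,m^3\sqrt N}. \tag{3.1}
$$
We use coordinates $(s,x,y)$ on $\mathbb R^3$, call $y$ the *height*, and write $\varepsilon_j=(-1)^j$. Define
$$
\bar s=\frac\theta m,\qquad w=9\theta^2,\qquad w_\pm=w\pm\theta\bar s,\qquad A=\frac1{20m^2},\qquad B=\sqrt{1-A^2},
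$$
$$
h=\frac{2w_-B}{A},\qquad \sigma=\frac{2(m-2)\theta w_+}{h},\qquad \kappa=\frac\theta{8m},\qquad \Delta=\kappa A,\qquad \delta=110\,m^2\theta^3.
$$
We have $w_+/w_-\le1+\frac1{4m}$ and hence $w_+/h\le0.6A$. Together with $m+2\le2m$ and (3.1), this gives
$$
\sigma+\frac{8\theta w_+}{h}\le\kappa,\qquad \sigma B\le\Big(m-\frac74\Big)\theta A,\qquad Nm\delta\le\frac\Delta2. \tag{3.2}
$$

**The zigzag.** Let $\zeta_0=-\zeta_m=(m-1)(\theta-2\kappa)A$ and $A_0=A_m=0$. For $0<j<m$ let
$$
\zeta_j=(m-2j)(\theta-2\kappa)A,\qquad A_j=\sqrt{A^2-\zeta_j^2}\ \ge\ (1-m^2\theta^2)A\ \ge\ 0.9A.
$$
Put $\xi_j=(\zeta_j,-\varepsilon_jA_j,B)$ for $0\le j\le m$. Then $|\xi_j|=1$ for $0<j<m$, and $|\xi_0|,|\xi_m|\le1$. Define
$$
p_1=(0,-w_-,0),\qquad p_{j+1}=p_j+\frac{2w_-}{A_j}\,\xi_j\quad(0<j<m).
$$
These points have the form $p_j=(s_j,\varepsilon_jw_-,y_j)$. Using $\zeta_{m-j}=-\zeta_j$, we obtain
$$
s_1=s_m=y_1=0,\qquad 0\le s_j\le20m^2\theta^3,\qquad y_{j+1}-y_j\ge h,\qquad y_m\le400m^3\theta^2<1. \tag{3.3}
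$$

**The signal.** With $p_0=p_1$, $p_{m+1}=p_m$ and $\xi_{-1}=\xi_{m+1}=0$, let
$$
f_j=p_j+\xi_{j-1}-\xi_j,\qquad j=0,\dots,m+1. \tag{3.4}
$$
This signal has $k+3$ pixels.

**The space.** The *core* is the convex polytope
$$
K=\{|s|\le\bar s,\ \ |x|\le w-\theta s,\ \ |y|\le2\}.
$$
It contains all $p_j$. For $1\le j\le m$, the vectors $e_j=(1,-\varepsilon_j\theta,0)$ and $n_j=(\theta,\varepsilon_j,0)$ are orthogonal and have length $\nu=\sqrt{1+\theta^2}$. We write the points of the plane $y=y_j$ as $(0,\varepsilon_jw,y_j)+te_j+rn_j$. Then
$$
s=t+\theta r,\qquad \nu^2t=s-\theta(\varepsilon_jx-w),\qquad \nu^2r=\theta s+\varepsilon_jx-w. \tag{3.5}
$$
In this plane, let $L_j$ be the line $r=0$ and $\Pi_j$ the half-plane $r\le0$. The $j$th *fin* is the triangle
$$
F_j=\{r\ge0,\ \ t\ge-\bar s,\ \ s\le\bar s\}.
$$
It meets $K$ in the segment $L_j\cap K$, which we call its *hinge*.

Let $X=K\cup F_1\cup\dots\cup F_m$, equipped with its length metric $d_X$. Gluing Hadamard spaces along closed convex sets gives a Hadamard space [5, II.11.1]. So $X$ is a compact Hadamard space.

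We measure progress by the *level*
$$
\ell=s+\sigma|y|\ \text{ on }K,\qquad \ell=t+\kappa r+\sigma y_j\ \text{ on }F_j.
$$
The two formulas agree on the hinges, and $\ell$ is $1.01$-Lipschitz. We put $T_\tau=\{\ell\le\tau\}\subset X$.

**Lemma 5.** *For $0\le j\le m+1$ we have $\ell(p_j)\ge0$ and $f_j\in T_{-\Delta+\delta}$.*

*Proof.* The first claim follows from (3.3). We also note that $\sigma y_m\le50m^2\theta^3$.

The points $f_0=(-\zeta_0,-w_-,-B)$ and $f_{m+1}=(-\zeta_0,\varepsilon_mw_-,y_m+B)$ lie in $K$. Since $\zeta_0\ge(m-\frac54)\theta A$, (3.2) shows that their levels are at most
$$
-\zeta_0+\sigma B+\sigma y_m\le-\tfrac12\theta A+\delta\le-\Delta+\delta.
$$

Now let $1\le j\le m$. Put $\mu=1$ if $j\in\{1,m\}$ and $\mu=2$ otherwise. The point $f_j$ has height $y_j$, and its other coordinates satisfy
$$
s=s_j+\mu(\theta-2\kappa)A\in[0,\bar s],\qquad \varepsilon_jx-w=A_{j-1}+A_j-\theta\bar s=\mu A-E
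$$
with $0\le E\le\theta^2$. By (3.5), $r>0$ and $t\ge-2\theta A\ge-\bar s$. So $f_j\in F_j$. Moreover,
$$
\nu^2(t+\kappa r)=s_j+\kappa\theta s-\mu\kappa A+(\theta-\kappa)E\le-\Delta+21m^2\theta^3.
$$
Hence $t+\kappa r\le-\Delta+22m^2\theta^3$, and $\ell(f_j)\le-\Delta+72m^2\theta^3\le-\Delta+\delta$. ∎

### 3.2. Geodesics

Two points of $K$, or of one fin, are joined by a straight segment. The next lemma describes all other geodesics.

**Lemma 6.** *Let $z\in F_j\setminus K$ and $z'\in X\setminus F_j$. Then*
$$
d_X(z,z')=\begin{cases}\displaystyle\min_{q\in\Pi_j}\ |z-q|+|q-z'|, & z'\in K,\\[2mm] \displaystyle\min_{q\in\Pi_j,\,q'\in\Pi_i}|z-q|+|q-q'|+|q'-z'|, & z'\in F_i\setminus K.\end{cases}
$$
*The geodesic is a minimizing polygon whose corners lie on the hinges. At each corner, the incoming and outgoing unit tangents have the same component along the hinge.*

*Proof.* Take a minimizing polygon. Replacing $q$ by the point where $[z,q]$ meets $L_j$, we may assume $q\in L_j$. Likewise, we may assume $q'\in L_i$.

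Let $p$ be the vertex following $q$. Define $t_p,r_p$ by (3.5), and let $\nu\varrho$ be the distance from $p$ to $L_j$. Then $\varrho>0$ and $\varrho\ge|r_p|$. Rotating $p$ about $L_j$ into $\Pi_j$ gives the point with coordinates $(t_p,-\varrho)$. By minimality, $q$ lies on the segment from this point to $z$. This proves the claim about the tangents and gives
$$
s(q)=\frac{r_zt_p+\varrho t_z}{r_z+\varrho}
=\frac{r_zs(p)+\varrho s(z)-\theta r_z(r_p+\varrho)}{r_z+\varrho}
\le\frac{r_zs(p)+\varrho\bar s}{r_z+\varrho}. \tag{3.6}
$$
If $s(q)>\bar s$, then $s(p)>s(q)$, and so $p=q'$. The same argument from the other end gives $s(q)>s(q')$, a contradiction. Thus all vertices satisfy $s\le\bar s$.

It follows that $r_p\le0$ and $t_p\ge s(p)$. The first equality in (3.6) now yields
$$
s(q)\ge\frac{r_zs(p)-\varrho\bar s}{r_z+\varrho},
$$
and the same reasoning excludes a corner with $s<-\bar s$. So the corners lie on the hinges and the polygon lies in $X$. Every path in $X$ from $z$ to $z'$ passes through these hinges. Hence the polygon is the geodesic. ∎

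### 3.3. Taut configurations advance slowly

The following estimate is the main step.

**Proposition 7.** *Let $\tau\ge-\kappa$. If $z\in X^k$ is taut over $T_\tau$, then all its components lie in $T_{\tau+k\delta}$.*

To prove it, we construct a vector field $Y$ which depends on $z$. The $m$ intervals $(y_j-\frac h2,y_j+\frac h2)$ are disjoint, and $z$ has $m-1$ components. So there is an index $j^*$ such that the height of every component satisfies
$$
|y-y_{j^*}|\ge h/2. \tag{3.7}
$$

Let $b$ be the continuous piecewise linear function with nodes
$$
b(y_j)=\varepsilon_j\theta\quad(j\ne j^*),\qquad b(y_{j^*})=-\varepsilon_{j^*}\theta,
$$
which is constant on $(-\infty,y_1]$ and on $[y_m,\infty)$. Let $b'$ be its right derivative, and let $U(y)$ be the total variation of $b'$ on $(-\infty,y]$. We have $|b'|\le2\theta/h$, and $b'$ vanishes on at least one of the $m-1$ intervals between the nodes. Therefore
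$$
w_+U(\infty)\le\frac{4(m-2)\theta w_+}{h}=2\sigma. \tag{3.8}
$$
Put
$$
c_0(y)=\begin{cases}\sigma-w_+U(y),&y<y_m,\\-\sigma,&y\ge y_m,\end{cases}\qquad c(x,y)=c_0(y)-xb'(y).
$$
By (3.8), $c_0+w_+U$ is nonincreasing. So for $|x|\le w_+$ the function $c(x,\cdot)$ is nonincreasing. It equals $\sigma$ for $y<0$ and $-\sigma$ for $y\ge y_m$. In particular, $|c|\le\sigma$. We define
$$
Y=\big(-1,\ b(y),\ c(x,y)\big)\ \text{ on }K,\qquad Y=-e_j-\kappa n_j\ \text{ on }F_j\setminus K.
$$

**Lemma 8.** *Let $\gamma$ be a unit speed geodesic in $X$ from $p$ to $a\ne p$, where $p$ satisfies (3.7). Away from the ends and corners of $\gamma$, put $P=\langle Y(\gamma),\dot\gamma\rangle$.*

*(i) $P$ is nonincreasing. We denote its limit at $p$ by $P_0$.*

*(ii) $\int_\gamma P\ge\ell(p)-\ell(a)-\delta$.*

*(iii) If $\ell(p)>-\kappa$, then $p^\eta=p+\eta Y(p)$ lies in $X$ for small $\eta>0$, and*
$$
d_X(p^\eta,a)\le d_X(p,a)-\eta P_0+o(\eta).
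$$

*Proof.* (i) On a segment in $F_j\setminus K$, the function $P$ is constant.

Next, let $q=(s,x,y)$ and $\tilde q=(\tilde s,\tilde x,\tilde y)$ lie in $K$, with $y<\tilde y$. Let $\beta$ be the mean slope of $b$ on $[y,\tilde y]$. Then
$$
\frac{\langle Y(\tilde q)-Y(q),\tilde q-q\rangle}{\tilde y-y}
=\tilde x\big(\beta-b'(\tilde y)\big)+x\big(b'(y)-\beta\big)+c_0(\tilde y)-c_0(y).
$$
The number $\beta$ lies between two values of $b'$ on $[y,\tilde y]$. Hence
$$
|\beta-b'(\tilde y)|+|b'(y)-\beta|\le U(\tilde y)-U(y).
$$
Since $|x|,|\tilde x|\le w_+$ and $c_0+w_+U$ is nonincreasing, we get
$$
\langle Y(\tilde q)-Y(q),\tilde q-q\rangle\le0. \tag{3.9}
$$
For $y=\tilde y$ the left side is zero. So $P$ is nonincreasing along segments in $K$.

It remains to consider a corner $q$ on the $j$th hinge. Monotonicity of $P$ does not depend on the orientation of $\gamma$, so suppose that $\gamma$ passes from $K$ into $F_j$ at $q$. Let $v$ be the incoming unit tangent. By Lemma 6, the outgoing tangent has the same component along $e_j$. Its component along $n_j/\nu$ is therefore at least $|v_y|$. Using (3.9) for the incoming segment, we obtain
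$$
P_{\rm after}\le-\langle e_j,v\rangle-\kappa|v_y|,\qquad
P_{\rm before}\ge-\langle e_j,v\rangle-|b(y_j)-\varepsilon_j\theta|\,|v_x|-\sigma|v_y|.
$$
If $j\ne j^*$, then $P_{\rm after}\le P_{\rm before}$ because $\sigma\le\kappa$. If $j=j^*$, then the other end of the segment in $K$ has the same height as $p$. Thus (3.7) gives $|v_x|\le(4w_+/h)|v_y|$, and the first inequality of (3.2) yields the same conclusion.

(ii) We bound the integral of $\langle Y+\nabla\ell,\dot\gamma\rangle$. In $K$ we have
$$
Y+\nabla\ell=(0,\ b,\ c+\sigma\operatorname{sgn}y),
$$
and the last component vanishes outside $0\le y\le y_m$. The segment in $K$ therefore contributes at most $2\theta w_++2\sigma y_m\le19\theta^3+100m^2\theta^3$ in absolute value.

In a fin, $Y+\nabla\ell=-\theta^2\nabla\ell$, and $\ell$ varies by at most $2\bar s\le\theta$. There are at most two segments in fins, and each contributes at most $\theta^3$. The total is at most $\delta$.

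(iii) Since $\ell(p)>-\kappa$ and $\bar s=8\kappa$, the constraint $s\ge-\bar s$ in $K$, or $t\ge-\bar s$ in a fin, is strict at $p$. Moving along $Y$ decreases $s$. In $K$, it preserves the other constraints because $|b|\le\theta$ and $c=\mp\sigma$ at $y=\pm2$. In $F_j\setminus K$ we have $r>0$. Thus $p^\eta\in X$ for small $\eta$.

By the triangle inequality, we may assume that $a$ lies on the first segment of $\gamma$. If this segment lies in $K$, or if $p\notin K$, then the derivative of the distance is $-\langle Y(p),\dot\gamma\rangle\le-P_0$.

In the remaining case, $p$ lies on the $j$th hinge and $\gamma$ enters $F_j\setminus K$ at once. By (3.7), $j\ne j^*$, so $Y(p)=-e_j+(0,0,c)$. Rotating $p^\eta$ about $L_j$ as in Lemma 6 gives
$$
d_X(p^\eta,a)=\big|\,p-\eta e_j-\eta|c|\,n_j/\nu-a\,\big|.
$$
The derivative at $\eta=0$ is $\langle e_j+|c|n_j/\nu,\dot\gamma\rangle\le\langle e_j+\kappa n_j,\dot\gamma\rangle=-P_0$. ∎

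*Proof of Proposition 7.* Suppose that some component has level greater than $\tau+k\delta$. List $\tau$ and the levels of the components above $\tau$ in increasing order. Two consecutive entries differ by more than $\delta$. So there are $\tau'\ge\tau$ and a nonempty set $I$ such that
$$
\ell(z_i)>\tau'+\delta\quad(i\in I),\qquad \ell(z_j)\le\tau'\quad(j\notin I).
$$
For $i\in I$ put $z_i^\eta=z_i+\eta Y(z_i)$.

Let $i\in I$ and $a\in T_{\tau'}$. By Lemma 8(i) and (ii), the geodesic from $z_i$ to $a$ has $P_0>0$. By (iii), the convex function $\eta\mapsto d_X(z_i^\eta,a)$ is initially strictly decreasing. The open sets $\{a:d_X(z_i^\eta,a)<d_X(z_i,a)\}$ therefore increase as $\eta\downarrow0$ and cover $T_{\tau'}$. By compactness and convexity, there is $\beta>0$ such that, for all small $\eta$,
$$
d_X(z_i^\eta,a)\le d_X(z_i,a)-\beta\eta\qquad(i\in I,\ a\in T_{\tau'}). \tag{3.10}
$$

Now let $i,j\in I$ with $z_i\ne z_j$. Apply (iii) at both ends of the geodesic joining them, taking its midpoint as $a$. Since $P$ is nonincreasing, we obtain
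$$
d_X(z_i^\eta,z_j^\eta)\le d_X(z_i,z_j)+o(\eta). \tag{3.11}
$$
Components which coincide remain equal.

Finally, contract the points $z_i^\eta$, $i\in I$, by the fraction $\beta\eta/(2\operatorname{diam}X)$. For small $\eta$, this absorbs the error in (3.11) and uses at most half of the margin in (3.10). Since $T_{\tau'}$ contains $T_\tau$ and all unmoved components, we have found a shortening. This contradicts tautness. ∎

## 4. The lower bound in a Cartan–Hadamard manifold

### 4.1. Warped products

For a smooth convex function $\psi:\mathbb R^2\to[1,\infty)$, let $M_\psi$ be $\mathbb R^3$ with the metric
$$
ds^2+dx^2+\psi(s,x)^2\,dy^2 .
$$
This metric dominates the Euclidean one, so it is complete.

Every tangent plane is spanned by vectors $v$ and $\cos\vartheta\,v^\perp+\sin\vartheta\,\partial_y/\psi$, where $v,v^\perp$ are orthonormal in the $(s,x)$-plane. By the formula of Bishop and O'Neill [4, §7], its sectional curvature is
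$$
-\sin^2\vartheta\ \frac{\operatorname{Hess}\psi(v,v)}{\psi}. \tag{4.1}
$$
Hence $M_\psi$ is a Cartan–Hadamard manifold.

Consider the wedge $W_\theta=\{|x|\le w-\theta s\}$ and the trapezoid $Q_\theta=W_\theta\cap\{|s|\le\theta\}$. They depend only on $\theta$. We call $\psi$ *$\Lambda$-steep* if
$$
\psi=1\ \text{ on }Q_\theta,\qquad \psi\ge\Lambda\ \text{ on }O_\Lambda=\{|x|+\theta s-w\ge1/\Lambda\}.
$$

**Proposition 9.** *Let $k,N,\theta$ satisfy (3.1). There is $\Lambda$ such that the following holds in $M_\psi$ for every $\Lambda$-steep $\psi$. For the signal (3.4) and $\alpha=1$, the minimizer of (1.1) is $(p_0,\dots,p_{m+1})$, and every point of $R_k^N(f)$ has distance at least $\Delta/3$ from every $p_j$.*

*Proof.* **The minimizer.** The metric of $M_\psi$ is Euclidean at the points of $K$. Straight segments in $K$, and straight segments of constant height, have their Euclidean length. They are therefore geodesics. By (3.4), the directional derivative of $J$ at $(p_j)$ in a direction $(v_j)$ is
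$$
-\sum_{j=0}^{m+1}\langle\xi_{j-1}-\xi_j,v_j\rangle+\sum_{j=1}^{m-1}\langle\xi_j,v_{j+1}-v_j\rangle+|v_1-v_0|+|v_{m+1}-v_m|.
$$
Summation by parts turns this into
$$
\sum_{j\in\{0,m\}}\big(|v_{j+1}-v_j|-\langle\xi_j,v_{j+1}-v_j\rangle\big)\ \ge\ 0.
$$
Since $J$ is convex, $(p_j)$ is the minimizer.

Now suppose that the distance bound fails for a $\Lambda$-steep function $\psi_\Lambda$, for each $\Lambda\in\mathbb N$. Write $M_\Lambda$ for the corresponding manifold, $d_\Lambda$ for its distance, and $D=\operatorname{diam}X$.

**Convergence of distances.** We show that $d_\Lambda(z,z')\to d_X(z,z')$ for $z,z'\in X$. Paths in $X$ keep their length in $M_\Lambda$, so
$$
|z-z'|\le d_\Lambda(z,z')\le d_X(z,z').
$$
It remains to treat the situation of Lemma 6.

While a shortest path from $z$ to $z'$ runs above $O_\Lambda$, its height changes by at most $D/\Lambda$. For large $\Lambda$ it cannot stay there, because $z'$ lies in $K$ or at a different height than $z$. The first point of the path with $|x|+\theta s-w\le1/\Lambda$ is then within Euclidean distance $(D+1)/\Lambda$ of $\Pi_j$. If $z'\in F_i\setminus K$, the last such point is equally close to $\Pi_i$. Lemma 6 gives
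$$
d_\Lambda(z,z')\ge d_X(z,z')-4(D+1)/\Lambda.
$$

**Passage to the limit.** Let $M_\omega$ be an ultralimit of $(M_\Lambda,p_1)$. By the previous step, constant sequences embed $X$ isometrically into $M_\omega$. Since $X$ is compact and geodesic, its image is closed and convex.

By Lemma 4(i) and (ii), all reachable points in $M_\Lambda$ lie in the closed ball of radius $D$ about $p_1$. Let $R^r\subset M_\omega$ be the set of limits of sequences of points reachable in $r$ rounds. We claim that
$$
R^r\subset T_{\tau_r},\qquad \tau_r=-\Delta+\delta+rk\delta.
$$
For $r=0$, this is Lemma 5. Assume the claim for $r$. A point of $R^{r+1}$ is a component of a limit $z$ of solutions of subproblems. By Lemma 4(i) and (iii), $z$ is taut over $T_{\tau_r}$ in $M_\omega$. By Lemma 4(ii), $z\in X^k$, and it is then also taut in $X$. Since $\tau_r\ge-\kappa$, Proposition 7 gives the claim for $r+1$.

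By (3.2), $\tau_N\le-\Delta/2$. Our assumption yields a point of $R^N$ within distance $\Delta/3$ of some $p_j$. This is impossible, since $\ell(p_j)\ge0$ and $\ell$ is $1.01$-Lipschitz. ∎

### 4.2. One manifold for all $k$ and $N$

*Proof of Theorem 1.* Let $\varphi\ge0$ be a smooth convex function on $\mathbb R$ which vanishes exactly on $(-\infty,0]$ and satisfies $\varphi''\le\frac14$. Put $\theta_i=2^{-i}$ and
$$
\psi(s,x)=1+\sum_{i\ge1}2^{-i}\Big[\varphi\big(x+\theta_i(s-o_i)\big)+\varphi\big(-x+\theta_i(s-o_i)\big)\Big],
$$
with numbers $o_i$ to be chosen. The $i$th term vanishes on the wedge $W^i=\{|x|\le\theta_i(o_i-s)\}$. For any $\alpha_i>0$, the similarity
$$
G_i(s,x)=\big(o_i+\alpha_i(s-9\theta_i),\ \alpha_ix\big)
$$
maps $W_{\theta_i}$ onto $W^i$. Put $Q^i=G_i(Q_{\theta_i})$.

Only finitely many pairs $(k,N)$ satisfy (3.1) with $\theta=\theta_i$. Let $\Lambda_i\ge1$ be large enough for Proposition 9 to hold for all of them. We choose $o_i$ and $\alpha_i$ inductively.

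- First take $o_i$ so large that $W^i$ contains $Q^1,\dots,Q^{i-1}$ and the disc of radius $i$ about the origin.
- Then take $\alpha_i$ so large that $2^{-i}\varphi(\alpha_i/\Lambda_i)\ge\Lambda_i$ and $Q^i\subset W^1\cap\dots\cap W^{i-1}$.

The last inclusion can be achieved because $Q^i$ moves to $s=-\infty$ as $\alpha_i\to\infty$, and $W^i$ has a smaller opening than the earlier wedges.

The sum defining $\psi$ is locally finite, and $0\le\operatorname{Hess}\psi\le\mathrm{Id}$. By (4.1), the manifold $M=M_\psi$ has curvature in $[-1,0]$. By construction, $\psi\circ G_i$ is $\Lambda_i$-steep for $\theta_i$. The map $(s,x,y)\mapsto(G_i(s,x),\alpha_iy)$ from $M_{\psi\circ G_i}$ onto $M$ multiplies distances by $\alpha_i$. It preserves reachable sets, and it takes minimizers for $\alpha=1$ to minimizers for $\alpha=\alpha_i$.

Given $k$ and $N$, choose $i$ with
$$
\frac1{400m^3\sqrt N}<\theta_i\le\frac1{200m^3\sqrt N}.
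$$
Proposition 9 gives a signal in $M$ for which all distances in question are at least
$$
\frac{\alpha_i\Delta}3=\frac{\alpha_i\theta_i}{480m^3}\ge\frac{\alpha_i}{2\cdot10^5\,m^6\sqrt N}.\qquad∎
$$

The bound extends to arbitrarily large images. Concatenate copies of the signal, reversing every second one, and repeat the resulting row. The reachable sets do not change. The corresponding repetition of $u^*$ is the minimizer, since it is optimal on each copy and all additional differences vanish.

## 5. Applications

### 5.1. The proximal point algorithms

On a signal with four pixels, one iteration of the cyclic, the parallel or the fast parallel algorithm of [16] takes at most four rounds with $k=1$. By Theorem 1, their worst-case error after $r$ iterations is at least $c\,\alpha/\sqrt r$ for every choice of step sizes. We now prove the matching bound for the parallel schemes.

*Proof of Theorem 2.* The lower bound follows from Theorem 1.

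Write $J=g_0+\dots+g_4$. Here $g_0$ is the data term, and $g_1,\dots,g_4$ collect the even and odd horizontal and vertical differences, including the factor $\alpha$. Starting from $u^1=f$, the algorithm computes the five images $\operatorname{prox}_{\lambda_rg_l}(u^r)$. It obtains $u^{r+1}$ by averaging them pixelwise, using either the intrinsic mean or its geodesic approximation. One iteration takes at most four rounds. We use three known facts.

- Both averages satisfy Jensen's inequality for continuous convex functions [15], [16, §3].
- The mapping $\operatorname{prox}_{\lambda g_0}$ divides each distance $d(u_i,f_i)$ by $1+\lambda$. The other four proximal mappings move each pixel by at most $\lambda\alpha$ [16, §2].
- If $u'=\operatorname{prox}_{\lambda g}(u)$ for a continuous convex function $g$, then $d^2(u',u^*)\le d^2(u,u^*)-2\lambda\big(g(u')-g(u^*)\big)$ in the product metric [1].

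We first show that $d(u_i^r,f_i)\le24\alpha$ for all $r$. Since $\lambda_r\le5$, this follows by induction from
$$
\frac15\Big(\frac{24\alpha}{1+\lambda_r}+4(24\alpha+\lambda_r\alpha)\Big)\le24\alpha.
$$
Consequently, the proximal step for $g_0$ lowers $g_0$ by at most $576\lambda_r\alpha^2|V|$. Each of the other four steps lowers its summand by at most $\lambda_r\alpha^2|V|$.

Put $D_r=d^2(u^r,u^*)$. Strong convexity gives $J(u^r)-J(u^*)\ge D_r/2$. Averaging the five proximal inequalities therefore yields
$$
D_{r+1}\le\Big(1-\frac{\lambda_r}5\Big)D_r+232\,\lambda_r^2\alpha^2|V|.
$$
With $\lambda_r=10/(r+1)$, this implies
$$
r(r+1)D_{r+1}\le(r-1)rD_r+23200\,\alpha^2|V|.
$$
Summing gives $D_{r+1}\le23200\,\alpha^2|V|/(r+1)$. Taking $r=\lfloor N/4\rfloor$ proves the upper bound. ∎

### 5.2. Shorter signals and surfaces

*Proof of Proposition 3.* (i) Minimizing $\frac12d^2(u_1,f_1)+\alpha d(u_1,u_2)$ over $u_1$ gives a Huber function of $d(u_2,f_1)$, which is nondecreasing. We eliminate $u_n$ in the same way. What remains is an $(n-2)$-point subproblem with the unique solution $(u_2^*,\dots,u_{n-1}^*)$. Two one-point subproblems in a second round give $u_1^*$ and $u_n^*$.

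(ii) Minimizing $J$ is itself a $|V|$-point subproblem. By Lemma 4, each value $z$ of $u^*$ lies in every closed convex set containing the data.

Suppose that $z$ is not a weighted mean of the data. Then $0$ is not in the convex hull of the vectors $\exp_z^{-1}f_i$. So the data differ from $z$ and lie in a sector with apex $z$ and angle strictly between $0$ and $\pi$.

On a Cartan–Hadamard surface, every complete geodesic bounds two convex half-planes. The sector is an intersection of two such half-planes. A third one cuts off a small triangle at $z$ which contains no data. This gives a closed convex set containing the data but not $z$, a contradiction. ∎

## 6. Conclusion and future research

For distance-monotone subproblems with a fixed number of unknowns, the best worst-case error for $\ell^2$-TV denoising in Hadamard spaces has order $\alpha/\sqrt N$. Geodesic averaging attains this order. The obstruction already occurs on one smooth three-dimensional manifold of bounded curvature, with data and $\alpha$ depending on $k$ and $N$.

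We do not claim that the factor $(k+1)^{-6}$ is optimal. Our construction also leaves open what happens on the manifolds of positive definite matrices, and whether exact solvers for whole rows and columns improve the order for two-dimensional images.
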